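# Exploration Cohorts as Auction Design: Equilibrium, Cost, and Measurement in Sponsored Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The e-LAAL architecture of Rashid and Yoganarasimhan (2026) keeps a small static cohort of users at every ad load in order to collect data. We ask what these cohorts do to the generalized second-price (GSP) auction when one bid serves all of them. With private values and $k\ge2$ equally prominent slots, GSP has no efficient equilibrium. We show that equal static cohorts create one, for every regular value distribution. We also find the smallest exploration budget that achieves this, up to a factor $e^{O(\sqrt k)}$. Its exponent does not depend on the value distribution, and in thick markets the budget is $(\sqrt e/2)^{k+o(k)}$. A conventional single-ad holdout would instead need all but an exponentially small share of traffic. In equilibrium, however, the cohorts overstate the revenue gain from the heaviest load. In large markets they lead the adaptive arm to maximize total surplus rather than the platform's reward.

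**Keywords:** Sponsored search, Ad load, Generalized second-price auction, Bayes–Nash equilibrium

## 1 Introduction

### 1.1 Static Cohorts in Sponsored Search

Rashid and Yoganarasimhan (2026) study an app store that sells up to six sponsored slots by GSP. Their e-LAAL system serves 90% of users with a greedy rule, LAAL, which picks the ad load with the best recent reward. Another 5% of users always see one ad, and 1% are held at each load from two to six. These static cohorts supply training data and fixed-policy benchmarks.

Cohort membership is set by a hashed device identifier, so it is natural to assume that an advertiser's bid applies to every cohort. Advertisers then face an auction with a random number of slots, and the exploration design is also an auction design. This matters because GSP with private values can fail to have an efficient equilibrium (Gomes and Sweeney, 2014).

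### 1.2 Research Agenda and Challenges

We consider three questions. First, can static cohorts create an efficient equilibrium where none existed? Second, how much traffic does this take, and at which loads? Third, what do the cohorts measure once bids have adjusted?

The candidate equilibrium solves an integral equation with no general closed form, and existence depends on whether its solution is increasing. A perturbation argument cannot settle this, because the unperturbed auction has no efficient equilibrium. A lower bound must also cover designs tailored to a known value distribution.

### 1.3 Our Approach and Findings

First, we identify a critical share $\omega(k,n)$ for $k$ slots and $n$ advertisers. It is a single binomial probability. For $k\ge6$, cohorts of share $2\omega$ guarantee an efficient equilibrium for every regular prior and a broad class of position effects (Theorem 1). With six slots and enough advertisers, the deployed shares suffice once the single-ad cohort is raised from 5% to 6% (Proposition 1).

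Second, we prove a lower bound with the same exponent for each regular prior separately (Theorem 2). The bound also locates the essential cohorts. In a thick market they show about half as many ads as the adaptive arm.

Third, we show that the single-ad cohort understates its fixed-policy revenue and the heaviest cohort overstates it (Theorem 3). In a large market, LAAL moves past the platform's optimal load and can lose almost the whole gain from advertising (Theorem 4).

### 1.4 Contributions and Implications

For auction theory, we turn the nonexistence result for GSP into a design problem and solve it to leading exponential order. For platforms, we give a reason to spread a holdout across loads that is unrelated to statistical power. We also show why such a holdout should not be read as a long-run counterfactual.

## 2 Related Literature

Our work relates to three streams: (i) equilibrium in position auctions, (ii) randomization in ad auctions, and (iii) experiments in markets.

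First, Edelman et al. (2007) and Varian (2007) establish efficient equilibria of GSP under complete information, and Kim et al. (2012) study the best fixed number of slots. The closest work is Gomes and Sweeney (2014). They characterize the efficient Bayes–Nash equilibrium by a Volterra equation and give a necessary and sufficient condition for existence. With two slots, it requires the second click-through rate to be sufficiently smaller than the first. Our Lemma A.1 is their characterization in different coordinates. We go further by determining how small a change to the auction restores existence when there are many slots. Caragiannis et al. (2015) address the complementary question of welfare in inefficient equilibria.

Second, other changes to the model are known to help existence. These include endogenous click-through rates (Lu and Riis, 2016) and random quality scores (Athey and Nekipelov, 2010; Ostrovsky and Skrzypacz, 2024). A load lottery leaves the ranking and pricing rules untouched. We take from Chawla et al. (2017) the view that bidders in an A/B test respond to the mixture of the arms, which is itself a position auction. They use small mixtures for inference in first-price and all-pay formats, where existence is not at issue.

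Third, experiments that share a market are known to miss price responses (Blake and Coey, 2014; Wager and Xu, 2021; Munro et al., 2025). Theorems 3 and 4 give the direction and long-run consequence of this effect for ad load under GSP. The outcome in Theorem 4 resembles the loss of monopoly power in Coase (1972).

## 3 Problem Setup

### 3.1 Background

**Advertisers.** Fix a query with $n$ risk-neutral advertisers and at most $K$ slots, where $2\le K<n$. In each auction, every advertiser privately draws an independent uniform quantile $t\in[0,1]$ and values an install at $v(t)$. All priors are *regular*, by which we mean $v\in C^1[0,1]$, $v(0)=0$ and $v'>0$. Write $\rho=\max v'/\min v'$.

**Positions.** When shown, slot $j$ yields $\alpha_j$ expected installs, with $\alpha_1\ge\dots\ge\alpha_K>0$. The page is *flat* if every $\alpha_j=1$. We call $\alpha$ a *cascade curve* if $\alpha_j=\mathbb E[\gamma^{j-1}]$ for a random continuation probability $\gamma\in[0,1]$. This class contains flat, geometric and power-law curves.

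**Traffic.** The static cohort with load $j$ receives a share $w_j$ of searches, and $\epsilon=\sum_jw_j<1$ is the exploration budget. The adaptive arm shows $k$ ads. Because $k$ is computed from past searches, it does not depend on current bids. Advertisers know the load distribution
$$\pi_j=w_j+(1-\epsilon)\mathbf 1\{j=k\}.$$
The $j$th highest bidder gets slot $j$ if it is shown, and pays the next bid per install. Her expected number of installs is
$$a_j=\alpha_j\sum_{i\ge j}\pi_i\quad(j\le K),\qquad a_j=0\quad(j>K).$$

### 3.2 Problem Definition

**Definition 1 (Efficient equilibrium).** An efficient equilibrium is a symmetric Bayes–Nash equilibrium with a strictly increasing bid function $b:[0,1]\to[0,\infty)$.

In such an equilibrium, whichever slots are shown go to the advertisers who value them most. A flat page with $k\ge2$ and no cohorts has no efficient equilibrium for any prior (Web Appendix §A).

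**Definition 2 (Minimal budget).** The minimal budget $\epsilon^\star(k,n,v)$ is the infimum of $\epsilon$ over all static shares under which the flat page with adaptive load $k$ has an efficient equilibrium for the prior $v$.

The answer will be expressed through
$$N=n-2,\qquad r=k-1,\qquad p=N-r,\qquad \tau=\sqrt{p/N},$$
$$\omega(k,n)=\binom Np\tau^{p}(1-\tau)^{r},$$
with the convention $0^0=1$.

## 4 Cohort Design

### 4.1 Theoretical Guarantee for Equal Cohorts

**Theorem 1 (Equal cohorts restore equilibrium).** *Let $6\le k\le K<n$. Give each load $1,\dots,K$ the same static share $w=\epsilon/K$, where*
$$w\ge2(1-\epsilon)\,\omega(k,n).$$
*Then an efficient equilibrium exists for every prior and every cascade curve. This remains true if the adaptive load is random over values that each satisfy the hypothesis. It also remains true if any fraction of all traffic is diverted to the single-ad layout.*

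*Proof.* See Web Appendix §B.

To see where $\omega$ comes from, consider a flat page without cohorts. Overtaking a rival helps an advertiser only if the two are competing for the last slot. At quantile $t$ this has probability $\binom Np t^p(1-t)^r$. Above $\tau$, this probability falls at a logarithmic rate greater than $N$. The marginal cost of overtaking falls at a rate of only about $N$, so higher types want to bid less. Equal cohorts put a cutoff at every rank, which places a floor under the benefit of overtaking. The floor must be about as high as the benefit at $\tau$, which is $\omega$.

The bound is conservative for small $k$. At the deployed page size, a direct calculation does better.

**Proposition 1 (Six slots).** *Let $k=K=6$, with static shares of 6% at one ad and 1% at each other load. There is an $n_0$ such that, for $n\ge n_0$, an efficient equilibrium exists for every prior and every cascade curve.*

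*Proof.* See Web Appendix §B.

### 4.2 Comparisons with Benchmark Designs

We compare equal cohorts with arbitrary designs, including those chosen with knowledge of the prior. Define the critical load $j^\star=1+(k-1)/(1+\tau)$.

**Theorem 2 (Lower bounds for every prior).** *For each prior there is a constant $C$, depending only on $\rho$, with the following property. Suppose that $\min(k,n-k)\ge C$ and that the flat page has an efficient equilibrium.*

*(a) The budget satisfies $\epsilon/(1-\epsilon)\ge\omega(k,n)\,e^{-C\sqrt k}$.*

*(b) If every cohort's load is at least $\eta k$ away from $j^\star$, where $0<\eta\le1$, then $\epsilon/(1-\epsilon)\ge\omega(k,n)\,e^{\eta^2k/3-C\sqrt k}$.*

*(c) If the only cohort is the single-ad cohort, then $1-\epsilon\le(2/e)^k\,e^{C\sqrt k}$.*

**Corollary 1 (Minimal budget).** *Fix a prior, and let $k\to\infty$ and $n-k\to\infty$ at any relative rate. Then*
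$$\log\epsilon^\star(k,n,v)=-k\,I(\tau)+O(\sqrt k),\qquad I(\tau)=\log(1+\tau)+\frac{\tau^2\log\tau}{1-\tau^2},$$
*and the first term dominates. Equal cohorts on loads $1,\dots,k$ attain this rate. If $n/k\to\infty$, then $\epsilon^\star=(\sqrt e/2)^{k+o(k)}$.*

*Proofs.* See Web Appendix §C.

Knowing the prior therefore does not improve the exponent, but the placement of the cohorts matters a great deal. A holdout kept only at the single-ad status quo needs almost all of the traffic. A cohort at every load, as in e-LAAL, needs almost none.

## 5 Performance of the Cohorts as Benchmarks

### 5.1 Bias of the Fixed-Policy Comparisons

Let $b_{(i)}$ be the $i$th highest bid in an efficient equilibrium. Cohort $j$ records expected revenue
$$\widehat R_j=\sum_{i\le j}\alpha_i\,\mathbb E[b_{(i+1)}].$$
Let $R_j$ be the expected Vickrey–Clarke–Groves revenue with $j$ slots. By revenue equivalence (Myerson, 1981), this is what "always show $j$ ads" earns in an efficient equilibrium of its own, when it has one.

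**Theorem 3 (Direction of the bias).** *For every prior, position curve and load distribution, every efficient equilibrium satisfies*
$$\sum_j\pi_j\widehat R_j=\sum_j\pi_jR_j,\qquad \widehat R_1\le R_1,\qquad \widehat R_K\ge R_K.$$

*Proof.* See Web Appendix §D.

Thus, within the model, a contrast such as the reported 43% gain from one ad to six is an upper bound on the equilibrium gain.

### 5.2 Long-Run Behavior of the Adaptive Arm

Consider a flat page with $K=n-1$ and equal cohorts of total size $\epsilon=1/n$. Slot $j$ displaces conversions worth $c(j/n)$ in revenue units. Assume that $c\ge0$ is continuous and strictly increasing, with $c(0)<v(1)$.

In round $i$ the adaptive load is $k_i$, and bids form an efficient equilibrium. LAAL observes each cohort's mean reward and selects
$$k_{i+1}\in\arg\max_j\Big\{\widehat R_j-\sum_{l\le j}c(l/n)\Big\}.$$
Let $y^\star\in(0,1)$ solve $v(1-y)=c(y)$. This number of slots per advertiser maximizes limiting total surplus, $\int_0^y[v(1-u)-c(u)]\,du$.

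**Theorem 4 (LAAL maximizes surplus).** *Fix $\eta>0$. For all large $n$ and every start $k_0\in[\eta n,(y^\star-\eta)n]$, an efficient equilibrium exists in every round, and $|k_i/n-y^\star|\le\eta$ for all $i\ge n$.*

*Proof.* See Web Appendix §D.

The platform's own limiting reward per advertiser is $\Pi(y)=y\,v(1-y)-\int_0^yc$. Since $\Pi'<0$ on $[y^\star,1]$, its best load is strictly below $y^\star$. LAAL leaves that load even if started there.

The loss can be nearly total. For $v(t)=t$ and $c(y)=\tfrac12+\theta y$,
$$\frac{\Pi(y^\star)}{\max_y\Pi(y)}=\frac{\theta(2+\theta)}{(1+\theta)^2},$$
which tends to zero with $\theta$. Each step nevertheless selects the load that performs best in the cohort data.

## 6 Discussion

The lower bounds concern the flat page. By Theorem 1, no cascade curve needs a larger budget at the exponential scale, and a sloped curve may need a smaller one. The underlying necessary condition, Lemma C.1, holds for all position curves. Its constants are large, so Theorem 2 is an asymptotic statement. We do not cover adaptive loads from two to five, and we do not determine the $O(\sqrt k)$ term.

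The model assumes symmetric advertisers without budget constraints. It also assumes that an added slot does not dilute the slots above it. Theorem 4 uses exact cohort means and advertisers who ignore their effect on future loads. We make no claim that bids in the 22-day deployment had reached equilibrium.

## 7 Conclusion

Static cohorts change the auction that they are meant to observe. Spread across all loads, they create an efficient GSP equilibrium at an exponentially small cost, and no design improves the exponent for any regular prior. Because they share bids with the adaptive arm, they also hide the effect of ad load on prices.

# Web Appendix

## A Equilibrium Conditions

**Notation.** Throughout, $q=1-t$ and $\beta_L(t)=\binom NLt^Lq^{N-L}$. Let $s_L=a_{n-L}$ be the expected installs of a bidder who beats $L$ rivals, and let $\delta_L=s_{L+1}-s_L\ge0$. Note that $s_0=0$. Define
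$$G(q,u)=\sum_{L=0}^{n-1}s_L\binom{n-1}Lu^Lq^{n-1-L},\qquad x(t)=G(q,t),$$
$$g(t,u)=\frac{G_q(q,u)}{n-1}=\sum_{L=0}^Ns_L\binom NLu^Lq^{N-L},\qquad D(t)=\frac{x'(t)}{n-1}=\sum_{L=0}^N\delta_L\beta_L(t).$$
Here $D>0$ on $(0,1)$. Set $\kappa(t,u)=g(t,u)/D(t)$.

**Lemma A.1 (Gomes and Sweeney's equation).** *An efficient equilibrium is continuous on $[0,1)$, has $b(0)=0$, and satisfies*
$$v(t)-b(t)=\int_0^t\kappa(t,u)\,db(u),\qquad 0<t<1.\tag{1}$$
*Conversely, a solution with $b(0)=0$ that is continuous and strictly increasing on $[0,1]$ is an efficient equilibrium.*

**Proof.** Suppose rivals use a strictly increasing $b$. Bidding $b(t)$ yields $x(t)$ installs and the expected payment
$$P(t)=\int_0^tb(u)\,G_u(q,u)\,du.$$
Incentive compatibility gives $P'=vx'$, and $P(0)=0$. The one-sided derivatives of $P$ are
$$b(t\pm)\,G_u(q,t)-\int_0^tb(u)\,G_{qu}(q,u)\,du.$$
Since $G_u(q,t)>0$, the function $b$ is continuous on $(0,1)$. Also $b(0+)x\le P\le vx$, so $b(0+)=0$. Integration by parts now gives
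$$P'(t)=x'(t)\Big[b(t)+\int_0^t\kappa(t,u)\,db(u)\Big],\tag{2}$$
which proves (1).

Conversely, (1) and (2) give $P(t)=\int_0^tv\,dx$. Type $t$ then earns $\int_0^{t'}(v(t)-v(u))\,dx(u)$ by bidding $b(t')$, which is largest at $t'=t$. Bids above $b(1)$ are equivalent to $b(1)$. ∎

Because no price exceeds the bid, every efficient equilibrium satisfies
$$\frac1{x(t)}\int_0^tv\,dx\le b(t)\le v(t),\qquad 0<t<1.\tag{3}$$
Now suppose $a_1=a_2$. As $t\to1$ we have $D(t)(v(t)-b(t))\to0$, while $\int_0^tg\,db\to a_2\int_{[0,1)}u^N\,db>0$. This contradicts (1) and proves the nonexistence claim in §3.2.

For existence we use the following inequality, in which $L\sim\mathrm{Bin}(N,t)$:
$$\mathbb E[L\delta_L]\,\mathbb E[s_L]\ \ge\ t\,\mathbb E[Ls_L]\,\mathbb E[\delta_L]\qquad\text{for all }t\in(0,1).\tag{$*$}$$
When $a_2>0$, write $\ell_\delta=\mathbb E[L\delta_L]/\mathbb E[\delta_L]$ and $\ell_s=\mathbb E[Ls_L]/\mathbb E[s_L]$. Then $(*)$ reads $\ell_\delta\ge t\ell_s$.

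**Lemma A.2 (Sufficient condition).** *If $a_1>a_2>0$ and $(*)$ holds, an efficient equilibrium exists for every prior.*

**Proof.** Let $\ell(t,u)$ be the mean of $L$ under the weights $s_L\binom NLu^Lq^{N-L}$. It is nondecreasing in $u$ and equals $\ell_s$ at $u=t$. Differentiating gives
$$\partial_t\log\kappa(t,u)=\frac{t\,\ell(t,u)-\ell_\delta}{tq}\le0\qquad(u\le t).$$

Let $l$ be the least index with $\delta_l>0$. Then $u^{l+1}$ divides $g$. The polynomial $D(t)/t^l$ is positive on $[0,1]$, because $\delta_N=a_1-a_2>0$. Hence $\kappa$ and $\partial_t\kappa$ are bounded on $0<u\le t\le1$.

The Volterra equation
$$(1+\kappa(t,t))f(t)=v'(t)+\int_0^t\big(-\partial_t\kappa(t,u)\big)f(u)\,du$$
therefore has a bounded nonnegative kernel. Its Neumann series converges to a bounded solution $f>0$. Integrating the equation shows that $b(t)=\int_0^tf$ satisfies (1). ∎

**Lemma A.3 (Mixing and discounting).** *The weight vectors satisfying $(*)$ are closed under mixtures and under $a_j\mapsto\gamma^{j-1}a_j$ for $\gamma\in[0,1]$. They include $(1,0,\dots,0)$.*

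**Proof.** Let $M_i=\mathbb E[a_{J+1+i}]$ with $J\sim\mathrm{Bin}(N-1,q)$. Then
$$\mathbb E[s_L]=tM_1+qM_2,\qquad \mathbb E[Ls_L]=NtM_1,$$
$$\mathbb E[\delta_L]=t(M_0-M_1)+q(M_1-M_2),\qquad \mathbb E[L\delta_L]=Nt(M_0-M_1).$$
Substitution shows that $(*)$ is equivalent to each of
$$(M_0-qM_1)(tM_1+M_2)\ge t(1+t)M_1^2,\tag{4}$$
$$M_2(tM_0+qM_1)+(tM_1+qM_2)(M_0-2M_1)\ge0.\tag{5}$$
The two factors on the left of (4) are nonnegative and linear in $a$, so Cauchy–Schwarz gives closure under mixtures. When $a_2=0$, both sides of (4) vanish. This also covers $\gamma=0$.

For $\gamma>0$, put $Z=t+\gamma q$. Discounting replaces $M_i(t)$ by $Z^{N-1}\gamma^iM_i(t/Z)$. The left side of (5) becomes $\gamma^2Z^{2N-1}$ times the original expression at $t/Z$, with its last factor raised to $M_0/\gamma-2M_1$. It stays nonnegative. ∎

**Moment identities.** Put $m=n-1$. Let $\Lambda$ have probabilities $s_\Lambda\binom m\Lambda t^\Lambda q^{m-\Lambda}/x$, and let $\mu$ be its mean. Then
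$$s_L\beta_L=\frac{x\,(m-L)}{mq}\Pr(\Lambda=L),\qquad s_{L+1}\beta_L=\frac{x\,(L+1)}{mt}\Pr(\Lambda=L+1).$$
Summing, and using $\mathbb E[\Lambda^2]\ge\mu^2$, gives
$$\mathbb E[s_L]=\frac{x(m-\mu)}{mq},\qquad \mathbb E[\delta_L]=\frac{x(\mu-mt)}{mtq},\qquad \ell_s\le\mu,\qquad \ell_\delta\ge\mu\Big(1-\frac q{\mu-mt}\Big).\tag{6}$$

## B Existence Guarantees

**Proof of Theorem 1.** By Lemmas A.2 and A.3, it suffices to verify $(*)$ for the flat page and a single adaptive load. Rescale the weights and put $\bar w=w/(1-\epsilon)\ge2\omega$. Then
$$a_j=\mathbf 1\{j\le k\}+\bar w\,(K+1-j)_+,\qquad \delta_L=\mathbf 1\{L=p\}+\bar w\,\mathbf 1\{L\ge p_0\},$$
where $p_0=n-1-K\le p$. Fix $t$, and define
$$z=Nq,\qquad h=\begin{cases}z-2,&z\ge3,\\ z/2,&z<3,\end{cases}\qquad \phi=t(N-h).$$

*Step 1: it suffices to show $\ell_\delta\ge\phi$.* First let $z\ge3$. If $\mu-mt\ge1$, then (6) already gives $\ell_\delta\ge t\mu\ge t\ell_s$. Otherwise $\ell_s\le\mu<1+mt\le N-h$, so $t\ell_s\le\phi$.

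Now let $z<3$. Let $\nu$ be the probability distribution proportional to $a_{J+2}\binom NJq^Jt^{N-J}$. Its mean is $\bar J=N-\ell_s$. For $J\le r-2$,
$$\frac{a_{J+3}}{a_{J+2}}\ge\frac{r-1-J}{r-J},\qquad \frac{N-J}{r-J}\ge\frac Nr.$$
Hence $t(J+1)\nu_{J+1}\ge(z/r)(r-1-J)\nu_J$. This also holds for larger $J$, where the right side is at most zero. Summing gives $t\bar J\ge(z/r)(r-1-\bar J)$. Since $r\ge5$,
$$\bar J\ge\frac{(r-1)z}{r+z}\ge\frac z2.$$
Again $t\ell_s\le\phi$.

*Step 2: reduction to one binomial probability.* The inequality $\ell_\delta\ge\phi$ says that
$$(p-\phi)\beta_p+\bar w\sum_{L\ge p_0}(L-\phi)\beta_L\ge0.$$
The sum is nonnegative because $\mathbb E[L\mid L\ge p_0]\ge Nt>\phi$. We may therefore assume $\phi>p$. The terms with $L<p_0$ are then negative, so the sum is at least $Nt-\phi=th$.

Put $y=N(t-\tau)$. Then
$$0<\phi-p=t(z-h)+N(t^2-\tau^2)\le t(z-h+2y).$$
It remains to prove
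$$(z-h+2y)\,\beta_p(t)\le2h\,\omega.\tag{7}$$

*Step 3: proof of (7).* The function $\log\beta_p$ is concave and has slope $-N$ at $\tau$. Hence $\beta_p(t)\le\omega e^{-y}$.

If $z\ge3$, the left side of (7) is at most $2(1+y)e^{-y}\omega\le2\omega\le2h\omega$.

If $z<3$, then (7) reads $(1+4y/z)\beta_p(t)\le2\omega$. For $y\le0$, this follows from $1+4y/z\le1+y\le e^y$.

For $y>0$, note that $z+y=N(1-\tau)=r/(1+\tau)$, and put $\sigma=y/(z+y)$. Then
$$\beta_p(t)/\omega=(t/\tau)^p(1-\sigma)^r\le e^{\tau y}(1-\sigma)^r\le e^{r\sigma/2}(1-\sigma)^r,$$
where $(t/\tau)^p$ is read as 1 if $p=0$. Since $1+4y/z=(1+3\sigma)/(1-\sigma)$,
$$(1+4y/z)\,\beta_p(t)/\omega\le(1+3\sigma)e^{-(r/2-1)\sigma}\le(1+3\sigma)e^{-3\sigma/2}\le2.\qquad∎$$

**Proof of Proposition 1.** Again it suffices to treat the flat page, where $a\propto(100,94,93,92,91,90)$. Put $z=Nq/t$ and $B(z)=\sum_{j=0}^5a_{j+1}z^j/j!$.

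The left side of (5), divided by $t^{2N-1}$, is a polynomial in $z$ of degree at most nine. As $n\to\infty$, its coefficients converge to those of $\Psi=B(B'+B'')-2B'^2$. Expanding and rounding each coefficient down gives
$$\Psi\ge1028+1110z+641z^2+272z^3-273z^4-186z^5-27.5z^6+13z^7+8.7z^8+2.8z^9.$$
Substitute $z=2.1\zeta$ and round down again:
$$\begin{aligned}\Psi/100&\ge10+23\zeta+28\zeta^2+25\zeta^3-54\zeta^4-76\zeta^5-24\zeta^6+23\zeta^7+32\zeta^8+22\zeta^9\\&=(1-\zeta)^2\big(10+43\zeta+104\zeta^2+183\zeta^3+206\zeta^4+153\zeta^5+76\zeta^6+22\zeta^7\big)+7\zeta^3+2\zeta^4.\end{aligned}$$
Thus $\Psi(z)/(1+z^9)$ is bounded away from zero on $[0,\infty)$. So (5) holds for every $t$ once $n$ is large. ∎

## C Lower Bounds

Let
$$A=\sqrt{32\log(15\rho)},\qquad \Delta=A/\sqrt r,\qquad t_i=1-(1-\tau)e^{-i\Delta}.$$

**Lemma C.1 (Necessary condition for a given prior).** *Consider any position curve and load distribution, and let $\min(p,r)\ge72A^2$. If an efficient equilibrium exists, then $D(t_i)>2\delta_p\beta_p(t_i)$ for some $i\in\{1,2,3\}$.*

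**Proof.** Suppose not. Then $\delta_p\beta_p\le D\le2\delta_p\beta_p$ at $t_1,t_2,t_3$. Write $S_i=v(t_i)-b(t_i)\ge0$. We show that $S_2$ is much smaller than $S_1+S_3$, and then that monotone bidding rules this out.

Since $r\tau^2=rp/(r+p)\ge36A^2$, we have $3\Delta\le\tau/2$. On $[\tau,t_3]$ it follows that $t\le2\tau$ and $q\ge(1-\tau)/2$. Also $N(1-\tau)\ge r/2$.

*Step 1: rivals below $t_1$.* Put $\theta=-\log q$. On $[\tau,t_3]$,
$$\frac{d^2}{d\theta^2}\log\beta_p=-\frac{pq}{t^2}\le-\frac r{16}.$$
Hence $\beta_p(t_2)\ge e^{A^2/32}\sqrt{\beta_p(t_1)\beta_p(t_3)}$. For fixed $u$, the function $g$ is a nonnegative combination of powers of $q$, so it is log-convex in $\theta$. For $u\le t_1$ this gives
$$\kappa(t_2,u)\le2e^{-A^2/32}\sqrt{\kappa(t_1,u)\kappa(t_3,u)}\le e^{-A^2/32}\big[\kappa(t_1,u)+\kappa(t_3,u)\big].\tag{8}$$

*Step 2: rivals between $t_1$ and $t_2$.* We have $g(t,u)=(q+u)^N\,\mathbb E[s_{L'}]$ with $L'\sim\mathrm{Bin}(N,u/(q+u))$. The expectation is nondecreasing in $t$. So for $\tau\le u\le t$,
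$$\partial_t\log\frac{g(t,u)}{\beta_p(t)}\ \ge\ \frac{Nt-p}{tq}-\frac N{q+u}\ =\ N\Big[\frac{t^2-\tau^2}{tq}-\frac{t-u}{q+u}\Big]\ \ge\ \frac{N(u-\tau)}q.\tag{9}$$
For $u\in[t_1,t_2]$ we have $N(u-\tau)\ge r\Delta/4$. Integrating (9) from $t_2$ to $t_3$ gives
$$\kappa(t_2,u)\le2e^{-A^2/4}\kappa(t_3,u).\tag{10}$$
Now integrate (8) and (10) against $db$ and use (1):
$$S_2\le\frac2{15\rho}(S_1+S_3).\tag{11}$$

*Step 3: the opposite inequality.* Let $u\in[t_1,t_2]$. By (9) and $s_{p+1}\ge\delta_p$,
$$\frac{g(t_2,u)}{\beta_p(t_2)}\ge\frac{g(u,u)}{\beta_p(u)}\ge\delta_p\frac{\beta_{p+1}(u)}{\beta_p(u)}=\frac{\delta_p\,r\,u}{(p+1)(1-u)}\ge\delta_p.$$
The last step uses $r\tau/(1-\tau)=N\tau(1+\tau)\ge2p\ge p+1$.

Thus $\kappa(t_2,u)\ge1/2$ on $[t_1,t_2]$, and (1) gives $b(t_2)-b(t_1)\le2S_2$. Equivalently,
$$S_1+v(t_2)-v(t_1)\le3S_2.$$
In particular, $S_2>0$ and $S_1\le3S_2$. Since $b$ is increasing and $t_3-t_2\le t_2-t_1$,
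$$S_3\le S_2+v(t_3)-v(t_2)\le(1+3\rho)S_2.$$
Hence $S_1+S_3\le7\rho S_2$, which contradicts (11). ∎

**Proof of Theorem 2.** Stirling's formula gives, uniformly in $p\ge1$,
$$\binom Np=\tau^{-2p}(1-\tau^2)^{-r}\,e^{O(\log k)}.\tag{12}$$
On the flat page, $\delta_{n-1-j}=\pi_j$. Lemma C.1 therefore provides $t\in\{t_1,t_2,t_3\}$ with
$$\sum_{j\ne k}w_j\Pr\big(\mathrm{Bin}(N,q)=j-1\big)>(1-\epsilon)\beta_p(t)\ge(1-\epsilon)\,\omega\,e^{-3A\sqrt r}.\tag{13}$$

(a) Bound each probability in (13) by one.

(b) The mean $Nq$ is at most $k$ and lies within $3A\sqrt k$ of $j^\star-1$. By Bernstein's inequality, each probability with $w_j>0$ is at most
$$2\exp\Big(-\frac{(\eta k-3A\sqrt k)_+^2}{3k}\Big)\le2e^{-\eta^2k/3+2A\sqrt k}.$$

(c) Here (13) gives $1-\epsilon<t^N/\beta_p(t)$. By (12),
$$\frac{\beta_p(t)}{t^N}=\binom Np\Big(\frac qt\Big)^r\ge e^{-O(\sqrt k)}\,\tau^{-2p}\big((1+\tau)t\big)^{-r}.$$
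If $\tau\le1/4$, then $(1+\tau)t\le5/8<2/e$, and the claim follows. Otherwise $t\le\tau(1+12\Delta)$, so replacing $t$ by $\tau$ costs a factor $e^{O(\sqrt k)}$. The claim then follows from $1+\tau\le2$ and
$$\tau^{-2p-r}=\exp\Big(r\,\frac{1+\tau^2}{1-\tau^2}\log\frac1\tau\Big)\ge e^r,$$
which is the inequality $\xi\coth\xi\ge1$ at $\xi=\log(1/\tau)$. ∎

**Proof of Corollary 1.** Apply Theorem 1 with cohorts on loads $1,\dots,k$, together with Theorem 2(a):
$$\tfrac12\,\omega\,e^{-C\sqrt k}\le\epsilon^\star\le2k\,\omega.$$
By (12), $\log\omega=-rI(\tau)+O(\log k)$.

The quantity $(1-\tau^2)I(\tau)$ is the Kullback–Leibler divergence of Bernoulli$(\tau^2)$ from Bernoulli$(\tau)$, so $I>0$ on $(0,1)$. The ratio $I(\tau)/\tau$ tends to $1$ at zero and to $\log2-\frac12$ at one. Hence $I(\tau)=\Theta(\tau)$. Finally, $r\tau\ge\sqrt{r\min(p,r)/2}$, so $kI(\tau)/\sqrt k\to\infty$. If $n/k\to\infty$, then $\tau\to1$ and $e^{-I(\tau)}\to\sqrt e/2$. ∎

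## D Measurement and Adaptation

**Proof of Theorem 3.** Let $x_j$, $\kappa_j$ and $P_j$ denote the objects of §A for the fixed load $j$. Here $P_j$ is computed from the actual equilibrium bids $b$. Then
$$\widehat R_j=n\int_0^1qP_j'\,dt,\qquad R_j=n\int_0^1q\,v\,x_j'\,dt.$$
The first claim follows from $\sum_j\pi_jP_j'=P'=vx'=v\sum_j\pi_jx_j'$.

Identity (2) does not use optimality, so it also applies to $P_j$. Combining it with (1) gives
$$\widehat R_j-R_j=n\int_0^1q\,x_j'(t)\int_0^t\big[\kappa_j(t,u)-\kappa(t,u)\big]\,db(u)\,dt.$$
Since $\kappa_1=0$, we get $\widehat R_1\le R_1$.

It remains to show that $\kappa\le\kappa_K$. By (6),
$$\kappa(t,u)=\frac{t(m-\mu)}{\mu-mt}\cdot\frac{\mathbb E[s_L(u/t)^L]}{\mathbb E[s_L]}.$$
Passing from the fixed load $K$ to the load distribution $\pi$ multiplies $s_L$ by $\sum_{i\ge n-L}\pi_i$, which is nondecreasing in $L$. By Chebyshev's association inequality, this weakly raises $\mu$ and weakly lowers the second factor. The first factor is decreasing in $\mu$, so $\kappa\le\kappa_K$. ∎

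**Proof of Theorem 4.** Let $k/n$ range over a compact subset of $(0,1)$. All estimates below are uniform on this range. We have $\omega(k,n)=e^{-\Omega(n)}$, while each cohort has share at least $n^{-2}$. So Theorem 1 gives an efficient equilibrium.

We first show that
$$\mathbb E[b_{(k+2)}]\ge v(1-k/n)-o(1).\tag{14}$$
Fix a small $\xi>0$ and a large $M$. Put $t_-=1-k/n-\xi$ and $t_+=1-k/n-M/\sqrt n$.

The function $x(t)$ is within $\epsilon$ of $\Pr(\mathrm{Bin}(n-1,q)\le k-1)$. Hence $x(t_-)\to0$ by Chebyshev's inequality, while $x(t_+)$ stays bounded away from zero by the central limit theorem. By (3),
$$b(t_+)\ge v(t_-)\Big(1-\frac{x(t_-)}{x(t_+)}\Big)=v(t_-)-o(1).$$
The $(k+2)$th highest quantile exceeds $t_+$ with probability $1-O(M^{-2})$. Letting $M\to\infty$ and $\xi\to0$ proves (14).

The measured gain from slot $j$ is $\mathbb E[b_{(j+1)}]-c(j/n)$. Since $b\le v$, this is at most $v(1-j/n)-c(j/n)+o(1)$, uniformly in $j$. Every selected load is therefore at most $(y^\star+o(1))n$.

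Suppose that $\eta n\le k_i\le(y^\star+o(1))n$, and let $j\le\min\{k_i+1,\lceil(y^\star-\eta)n\rceil\}$. By (14),
$$\mathbb E[b_{(j+1)}]\ge\mathbb E[b_{(k_i+2)}]\ge c(y^\star)-o(1)>c(j/n).$$
All these slots have positive measured gain. Hence
$$\min\{k_i+1,\lceil(y^\star-\eta)n\rceil\}\le k_{i+1}\le(y^\star+o(1))n.$$
By induction, the load stays in the range where an equilibrium exists. It reaches $(y^\star-\eta)n$ within $n$ rounds and remains within $\eta n$ of $y^\star n$ afterwards. ∎
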